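\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{innerrestate}{Restatement of Lemma}
\newenvironment{restate}[1]{\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}

\title{Minimal Margin Maximization in an Optimal Number of Boosting Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boosting algorithm has two costs: the number of base hypotheses it trains and the number it keeps. Gr\o nlund, Larsen and Mathiasen showed that on $n$ points, keeping $T$ hypotheses suffices to come within $O(\sqrt{\ln(2+n/T)/T})$ of the best minimal margin $\rho^*$. Their algorithm first trains up to $\Theta(\ln n)$ times as many hypotheses as it keeps. We give a polynomial time algorithm that trains only $T$ hypotheses and attains the sharper gap $O(\sqrt{(1-\rho^{*2})\ln(2+n/T)/T}+\ln(2+n/T)/T)$. We also prove matching lower bounds. Together, these results determine the number of rounds needed to reach a non-negative target margin up to a constant factor, at every accuracy. The algorithm is a cutting plane method whose potential is an entropic version of the Wills functional.
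\end{abstract}

\section{Introduction}
Boosting builds an accurate classifier from repeated calls to a base learning algorithm \cite{FS97}. The input is a training set $\{(x_i,y_i)\}_{i=1}^n$ with labels $y_i\in\{-1,+1\}$. In round $t$, the booster picks a distribution $q_t$ in the probability simplex $\Delta_n$, and the base learner answers with a hypothesis $h_t$ taking values in $[-1,1]$. The \emph{edge} of $h_t$ is $\sum_i q_{t,i}\,y_ih_t(x_i)$. After $T$ rounds the booster outputs a convex combination $\sum_t w_th_t$, whose \emph{minimal margin} is
\[
\mu=\min_i\ y_i\sum_{t=1}^T w_th_t(x_i).
\]
Large margins imply good generalization bounds \cite{SFBL98,Bre99}, so one would like to make $\mu$ large in few rounds.

Let $\rho^*$ be the best minimal margin of any convex combination from the base class $\mathcal H$. By the minimax theorem, $\rho^*$ is also the largest edge that a base learner for $\mathcal H$ can guarantee on all distributions. As in earlier work, we assume that every returned hypothesis has edge at least some number $\rho$, typically $\rho^*$, and we call $v=\rho-\mu$ the \emph{gap}. Negative weights are accommodated by closing $\mathcal H$ under negation.

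AdaBoostV \cite{RW05} reaches gap $v$ in $O(\ln(n)/v^2)$ rounds. Gr\o nlund, Larsen and Mathiasen \cite{GLM19} discovered that the final classifier needs only $O(\ln(2+nv^2)/v^2)$ hypotheses, and that this many are sometimes necessary. Their algorithm, SparsiBoost, runs AdaBoostV to completion and then discards hypotheses. It therefore still uses order $\ln(n)/v^2$ rounds. This leaves open whether the discarded hypotheses have to be trained at all.

We show that they do not. Our algorithm, CenterBoost, reaches gap $v$ after $O(\ln(2+nv^2)/v^2)$ calls to the base learner, and after fewer when $\rho$ is close to $1$. For instance, gap $1/\sqrt n$ takes $O(n)$ rounds, where the best earlier bound we know of is $O(n\ln n)$.

\subsection{Previous Work on Minimal Margin}
The sharpest bounds are stated in terms of relative entropy. Write
\[
\kl(\theta,\eps)=\theta\ln\frac\theta\eps+(1-\theta)\ln\frac{1-\theta}{1-\eps},
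\qquad
d(\mu,\rho)=\kl\Big(\frac{1-\mu}2,\frac{1-\rho}2\Big).
\]
Pinsker's inequality says that $d(\mu,\rho)\ge(\rho-\mu)^2/2$. The two sides have the same order when $\rho$ is bounded away from $\pm1$.

\paragraph{Upper Bounds.}
The analysis of R\"atsch and Warmuth \cite{RW05} gives margin $\mu$ in $O(1+\ln(n)/d(\mu,\rho))$ rounds when the target $\mu$ is known. TotalBoost \cite{WLR06} reoptimizes all weights in each round and has the same $O(\ln(n)/v^2)$ bound as AdaBoostV. SoftBoost \cite{WGR07} needs $O(\ln(n/k)/v^2)$ rounds, but it controls only the average of the $k$ smallest margins.

SparsiBoost \cite[Theorem 2.1]{GLM19} outputs $T$ hypotheses with gap $O(\sqrt{\ln(2+n/T)/T})$ after $T\lceil\ln n/\ln(2+n/T)\rceil$ rounds. It refuted a conjecture from \cite{NWVZ13}, and it rests on Spencer's discrepancy theorem \cite{Spe85}. Reis and Rothvoss \cite{RR22} obtained the sparsification step with uniform weights and for other $\ell_p$ norms. Their method also starts from a combination that has already been found. Alon, Gonen, Hazan and Moran \cite{AGHM21} save rounds by using aggregation rules more complex than a vote, for which there is no margin guarantee.

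\paragraph{Lower Bounds.}
Klein and Young \cite{KY15} proved lower bounds for packing and covering problems. These show that the factor $\ln n$ is needed while the number of hypotheses is below roughly $\sqrt n$. For $\ln n\le T\le n/C$, where $C$ is a constant, \cite[Theorem 3.1]{GLM19} gives instances on which any $T$ hypotheses have gap $\Omega(\sqrt{\ln(n/T)/T})$. That bound compares a margin near zero with a negative one, so it does not address the dependence on $\rho$.

\subsection{Our Results on Minimal Margin}
Our main result is Theorem~\ref{thm:main}. For every $T\ge1$, and without knowing $\rho$, CenterBoost uses at most $T$ rounds and has gap
\begin{equation}\label{eq:headline}
v=O\left(\sqrt{\frac{(1-\rho^2)\ln(2+n/T)}{T}}+\frac{\ln(2+n/T)}{T}\right).
\end{equation}
This improves the main theorem of \cite{GLM19} in two ways. The number of rounds drops by the factor $\lceil\ln n/\ln(2+n/T)\rceil$. This factor is unbounded for $T=n^{1-o(1)}$, which is the range where SparsiBoost beats AdaBoostV. In addition, since $v\le2$, the gap is always $O(\sqrt{\ln(2+n/T)/T})$, and it is of smaller order when that quantity tends to $0$ and $\rho$ tends to $1$. Beyond $T=16n$ the gap decays as $O(e^{-T/(16n)}/\sqrt n)$.

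All of these bounds come from one formula. For real $m>0$ let
\[
\Gamma(n,m)=m\ln(1+n/m)+n\ln(1+m/n).
\]
For integer $m$, this has the order of $\ln\binom{n+m}{m}$. The classical bound $m\ln n$ counts sequences of $m$ training points, while $\Gamma$ counts multisets. Let $n$ be sufficiently large, let $0\le\mu<\rho\le1-2/n$, and put $\kappa=d(\mu,\rho)$. Theorem~\ref{thm:rounds} shows that the optimal number of rounds for turning edge $\rho$ into a minimal margin above $\mu$ is
\[
\Theta\big(1+\Gamma(n,1/\kappa)\big)=
\begin{cases}
\Theta\big(1+\ln(1+n\kappa)/\kappa\big)&\text{if }\kappa\ge1/n,\\[2pt]
\Theta\big(n\ln(1+1/(n\kappa))\big)&\text{if }\kappa\le1/n.
\end{cases}
\]
In the first case the lower bound holds already for the number of hypotheses kept, even when hypotheses are $\pm1$-valued and weights may be negative. In that range, finding a good classifier thus takes only a constant factor more hypotheses than representing one.

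The upper bound follows from a general aggregation theorem (Theorem~\ref{thm:agg}). It replaces $\ln n$ by $O(\ln(2+n/T))$ in the basic guarantee of multiplicative weights, provided the final weights may be chosen in hindsight. The theorem also sharpens the sparsification theorem of \cite{GLM19} without using discrepancy theory, and it improves on the rate of mirror descent over the simplex.

\subsection{Cutting Planes and the Wills Functional}
The center of gravity method \cite{Lev65,New65} maintains a convex set of candidates and queries its centroid. By Gr\"unbaum's inequality \cite{Gru60}, each answer removes a constant fraction of the volume. For boosting, this gives $O(n\ln(2/v))$ rounds for $v\le1$. Obozov and Gasnikov \cite{OG26} recently found the exact transition between gradient methods and cutting plane methods in Euclidean geometry. Margin vectors can have Euclidean length $\sqrt n$, so their rate also reads $O(n\ln(2/v))$ here. Other recent work \cite{BGMM26,MG26} beats mirror descent by polynomial factors when the domain and the Lipschitz condition use different norms. It determines the rates up to logarithmic factors, and those factors are our subject.

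Like TotalBoost, CenterBoost maintains the polytope of distributions on which all earlier hypotheses do badly. We measure this polytope by a variant of the Wills functional $\int e^{-\pi\,\mathrm{dist}(z,K)^2}dz$ \cite{Had75}. The log-concavity of the classical functional is known \cite{AHY19}, and related quantities have served as potentials in contextual search \cite{LPS21}. Our choice was suggested by Mourtada's interpretation of the functional as a coding cost \cite{Mou23}. The new ingredients are a truncated entropy term inside the functional and a Gr\"unbaum-type inequality for cuts whose depth is measured in relative entropy.

\section{CenterBoost}\label{sec:upper}
It is convenient to replace margins by losses. The \emph{loss vector} of a hypothesis $h$ is $\ell\in[0,1]^n$ with $\ell_i=(1-y_ih(x_i))/2$, and its \emph{error} under $q$ is $\ip q\ell$. Edge at least $\rho$ means error at most $\eps=(1-\rho)/2$. Minimal margin $\mu$ means maximal loss $\theta=(1-\mu)/2$. Functions, inequalities and scalar shifts are applied to vectors coordinatewise. We often use the identity
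\begin{equation}\label{eq:kl}
\kl(\theta,\eps)=\int_\eps^\theta\frac{\theta-s}{s(1-s)}\,ds .
\end{equation}
It shows that for $\eps<\theta$, the value $\kl(\theta,\eps)$ increases when the interval $[\eps,\theta]$ is enlarged.

Algorithm~\ref{alg:boost} gives the pseudocode. It uses a \emph{center} $\bar p(K)\in K$, which depends on the accuracy $\kappa$ and is defined in \eqref{eq:center} below. Step 2 leaves some slack so that the center only has to be approximated.

\begin{algorithm}[ht]
\caption{CenterBoost}\label{alg:boost}
\textbf{Input:} Training data of size $n$, a base learner, and an accuracy $\kappa>0$.\\
\textbf{Output:} A convex combination of base hypotheses.\\[4pt]
\textbf{1.} Let $K\gets\Delta_n$. \textbf{For} $t=1,2,\dots$, as long as $K\neq\emptyset$:\\
\textbf{2.} \hspace{12pt} Pick $q_t\in\Delta_n$ with positive entries such that $q_t\ge e^{-\kappa/2}\bar p(K)$.\\
\textbf{3.} \hspace{12pt} Call the base learner on $q_t$ to get $h_t$, with loss vector $\ell_t$ and error $\eps_t=\ip{q_t}{\ell_t}$.\\
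\textbf{4.} \hspace{12pt} \textbf{If} $\eps_t=0$ or $\eps_t\ge e^{-\kappa}$, \textbf{return} $h_t$.\\
\textbf{5.} \hspace{12pt} Let $\theta_t\in(\eps_t,1)$ solve $\kl(\theta_t,\eps_t)=\kappa$, and set $K\gets\{p\in K:\ip p{\ell_t}\ge\theta_t\}$.\\
\textbf{6.} \textbf{Return} the convex combination of the $h_t$ with the largest minimal margin (a linear program).
\end{algorithm}

\begin{theorem}\label{thm:main}
CenterBoost makes at most $1+7\Gamma(n,250/\kappa)$ calls to the base learner. If all returned hypotheses have edge at least $\rho$, then the minimal margin $\mu$ of the output satisfies $\mu\ge\rho$ or $d(\mu,\rho)\le\kappa$. In particular,
\[
\rho-\mu\le\sqrt{2(1-\rho^2)\kappa}+4\kappa .
\]
For an integer $T\ge1$, the choice $\kappa=16000\ln(2+n/T)/T$ leads to at most $T$ calls. For $T\ge16n$, so does $\kappa=1250e^{-T/(8n)}/n$.
\end{theorem}

We derive this from a statement about general vectors. Call an oracle \emph{valid} if, given $q\in\Delta_n$ with positive entries, it returns some $g\in\R^n$ with $\ip q{e^g}\le1$. Its answers may depend on the whole history. After $T$ calls to a valid oracle, multiplicative weights ensures that every coordinate of the average answer is at most $\ln(n)/T$. With a suitable $\kappa$, Algorithm~\ref{alg:agg} achieves $O(\ln(2+n/T)/T)$ for a weighted average.

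\begin{algorithm}[ht]
\caption{Aggregation}\label{alg:agg}
\textbf{Input:} A valid oracle and an accuracy $\kappa>0$.\\[4pt]
\textbf{1.} Let $K\gets\Delta_n$. \textbf{For} $t=1,2,\dots$, as long as $K\neq\emptyset$:\\
\textbf{2.} \hspace{12pt} Pick $q_t\in\Delta_n$ with positive entries such that $q_t\ge e^{-\kappa/2}\bar p(K)$.\\
\textbf{3.} \hspace{12pt} Call the oracle on $q_t$ to get $g_t$, and set $K\gets\{p\in K:\ip p{g_t}\ge\kappa\}$.\\
\textbf{4.} \textbf{Return} convex weights $w$ that minimize $\max_i\sum_tw_tg_{t,i}$.
\end{algorithm}

\begin{theorem}[Aggregation Theorem]\label{thm:agg}
For every valid oracle and every $\kappa>0$, Algorithm~\ref{alg:agg} stops after at most $1+7\Gamma(n,250/\kappa)$ calls, and its output satisfies $\sum_tw_tg_{t,i}<\kappa$ for all $i$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a round that passes step 4. The number $\theta_t$ exists because $\kl(1,\eps_t)=\ln(1/\eps_t)>\kappa$. Define
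\begin{equation}\label{eq:g}
g_t=\ell_t\ln\frac{\theta_t}{\eps_t}+(1-\ell_t)\ln\frac{1-\theta_t}{1-\eps_t}
=\kappa+\alpha_t(\ell_t-\theta_t),
\qquad \alpha_t=\ln\frac{\theta_t(1-\eps_t)}{\eps_t(1-\theta_t)}>0 .
\end{equation}
Convexity of the exponential gives
\begin{equation}\label{eq:valid}
e^{g_t}\le\ell_t\frac{\theta_t}{\eps_t}+(1-\ell_t)\frac{1-\theta_t}{1-\eps_t},
\end{equation}
so $\ip{q_t}{e^{g_t}}\le1$. Moreover, $\ip p{g_t}\ge\kappa$ holds exactly when $\ip p{\ell_t}\ge\theta_t$. Thus CenterBoost is a run of Algorithm~\ref{alg:agg}, possibly cut short by step 4, and the bound on the number of calls follows.

Let $\eps=(1-\rho)/2$, so that $\eps_t\le\eps$ for all $t$. Let $\theta$ be the maximal loss of the output. We assume $\theta>\eps$ and show that $\kl(\theta,\eps)\le\kappa$. The algorithm did not stop with $\eps_t=0$, since then $\ell_t=0$ and $\theta=0$. If it stopped with $\eps_t\ge e^{-\kappa}$, then $\kl(\theta,\eps)\le\kl(1,\eps_t)\le\kappa$. Otherwise Theorem~\ref{thm:agg} provides weights with $\sum_tw_t\alpha_t(\ell_{t,i}-\theta_t)<0$ for all $i$. The combination with weights proportional to $w_t\alpha_t$ then has all losses below $\max_t\theta_t$. Hence $[\eps,\theta]\subseteq[\eps_t,\theta_t]$ for some $t$, and $\kl(\theta,\eps)\le\kappa$.

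The remaining claims are calculations, given in Appendix~\ref{app:rewrite}.
\end{proof}

It remains to define the center and prove Theorem~\ref{thm:agg}. Put $m=250/\kappa$, and let
\[
\psi(s)=\begin{cases}s\ln s-s&0\le s\le1,\\-1&s\ge1,\end{cases}
\qquad
F(z,p)=\sum_{i=1}^n\psi(mp_i)+\frac12\|z-mp\|_2^2
\]
for $z\in\R^n$ and $p\in\Delta_n$. The function $\psi$ is continuous, convex and non-positive. So $F$ is jointly convex, and it is strongly convex in $p$. For a non-empty compact convex set $K\subseteq\Delta_n$, let $V_K(z)=\min_{p\in K}F(z,p)$. Let $p_K(z)$ be the unique minimizer, which is continuous in $z$. We define the \emph{potential} and the \emph{center} of $K$ by
\begin{equation}\label{eq:center}
W(K)=(2\pi)^{-n/2}\int_{\R^n}e^{-V_K(z)}\,dz,
\qquad
\bar p(K)=\E[p_K(Z)],
\end{equation}
where $Z$ has density proportional to $e^{-V_K}$. We set $W(\emptyset)=0$.

The two terms of $F$ have separate roles. We need $F$ to be at least as convex in $p$ as $m\sum_ip_i\ln p_i$, but that function varies by $m\ln n$ over the simplex. We therefore use entropy only on coordinates below $1/m$, where it is cheap. On larger coordinates the quadratic term supplies the curvature, and integrating over its location $z$ makes it cheap as well. The first lemma quantifies this.

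\begin{lemma}\label{lem:range}
Every non-empty compact convex $K\subseteq\Delta_n$ satisfies $1\le W(K)\le e^{2\Gamma(n,m)}$.
\end{lemma}

The second lemma says that each round removes a constant fraction of the potential.

\begin{lemma}\label{lem:cut}
Let $K\subseteq\Delta_n$ be non-empty, compact and convex, and let $g\in\R^n$ satisfy $\ip{\bar p(K)}{e^g}\le1$. Then $K'=\{p\in K:\ip pg\ge125/m\}$ has $W(K')\le\frac34W(K)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
In round $t$, the vector $g=g_t-\kappa/2$ satisfies $\ip{\bar p(K)}{e^g}\le\ip{q_t}{e^{g_t}}\le1$. The new constraint reads $\ip pg\ge\kappa/2=125/m$. If $K$ is non-empty after $t$ rounds, the two lemmas give $1\le(3/4)^te^{2\Gamma(n,m)}$. Hence $t\le2\Gamma(n,m)/\ln(4/3)\le7\Gamma(n,m)$. When $K$ becomes empty, we have $\max_{p\in\Delta_n}\min_t\ip p{g_t}<\kappa$. By the minimax theorem, the left side equals $\min_w\max_i\sum_tw_tg_{t,i}$.
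\end{proof}

Before proving the lemmas, we discuss the running time and two further consequences.

\paragraph{Running Time.}
The center is an expectation under a log-concave density, so it can be estimated by sampling, as Bertsimas and Vempala \cite{BV04} do for the centroid. Appendix~\ref{app:time} implements step 2 in time polynomial in $n$, $1/\kappa$ and $\ln(1/\delta)$, with total failure probability $\delta$. The guarantee \eqref{eq:headline} is thus obtained in randomized time polynomial in $n$ and $T$. Sampling makes no calls to the base learner.

\paragraph{Convex Optimization.}
Let $f$ be convex on $\Delta_n$, and suppose a query at $q$ returns a subgradient $u\in[-1,1]^n$. With $\eta=\sqrt{2\kappa}$, the answer $g=\eta(\ip qu-u)-\eta^2/2$ is valid by Hoeffding's lemma. For each $p\in\Delta_n$, Theorem~\ref{thm:agg} gives a round $t$ with
$\kappa>\ip p{g_t}\ge\eta(f(q_t)-f(p))-\kappa$.
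So the best of $T$ queries is within $\sqrt{2\kappa}=O(\sqrt{\ln(2+n/T)/T})$ of the infimum of $f$. Mirror descent \cite{NY83} guarantees $O(\sqrt{\ln(n)/T})$.

\paragraph{Preserving All Margins.}
The next corollary implies the sparsification theorem \cite[Theorem 2.2]{GLM19} by Pinsker's inequality. It preserves margins near $\pm1$ more accurately than that theorem does. Here $\|w\|_0$ is the number of non-zero entries of $w$.

\begin{corollary}
Let $U\in[-1,1]^{n\times N}$, let $\|w\|_1=1$, and let $T\ge1$ be an integer. There is a $w'$ with $\|w'\|_1=1$ and $\|w'\|_0\le T$ such that $d\big((Uw')_i,(Uw)_i\big)=O(\ln(2+n/T)/T)$ for all $i$.
\end{corollary}
\begin{proof}
By negating and deleting columns, we may assume that $w>0$. Append the rows of $-U$. Since $d(-\mu,-\rho)=d(\mu,\rho)$, it now suffices to bound the increase in loss on each of the $2n$ rows. Let $\ell_{ij}=(1-u_{ij})/2$, $\eps_i=\sum_jw_j\ell_{ij}$ and $\kappa=16000\ln(2+2n/T)/T$.

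If $\eps_i=0$ or $\eps_i\ge e^{-\kappa}$, then every convex combination of columns is acceptable on row $i$, and we set $g_{j,i}=0$. Otherwise let $\theta_i>\eps_i$ solve $\kl(\theta_i,\eps_i)=\kappa$, and define $g_{j,i}$ from $\ell_{ij},\theta_i,\eps_i$ as in \eqref{eq:g}. By \eqref{eq:valid}, $\sum_jw_je^{g_{j,i}}\le1$ for all $i$. So for every $q$, some column $j$ has $\ip q{e^{g_j}}\le1$, and this defines a valid oracle. By Theorem~\ref{thm:agg} and Appendix~\ref{app:rewrite}, a convex combination of at most $T$ columns has loss below $\theta_i$ on every row where $\theta_i$ is defined.
\end{proof}

\subsection{The Range of the Potential}
We bound the potential by pricing the constraint $\sum_ip_i=1$, after which the integral factors over the coordinates.

\begin{restate}{\ref{lem:range}}
Every non-empty compact convex $K\subseteq\Delta_n$ satisfies $1\le W(K)\le e^{2\Gamma(n,m)}$.
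\end{restate}
\begin{proof}
For any fixed $p\in K$ we have $V_K(z)\le\frac12\|z-mp\|_2^2$, because $\psi\le0$. This gives $W(K)\ge1$.

For the upper bound let $b=\ln(1+n/m)>0$. The concave function $-\psi(s)-bs$ on $[0,\infty)$ is maximized at $s=e^{-b}$, where its value is $e^{-b}$. Also define
\[
\varphi(r)=\min_{s\ge0}\Big(bs+\frac{(r-s)^2}2\Big)=
\begin{cases}r^2/2&r\le b,\\ br-b^2/2&r\ge b.\end{cases}
\]
Thus $\psi(s)+(r-s)^2/2\ge-2bs-e^{-b}+\varphi(r)$ for all $s\ge0$ and $r\in\R$. Taking $s=mp_i$, $r=z_i$ and summing over $i$ gives
\[
V_K(z)\ge-2bm-ne^{-b}+\sum_i\varphi(z_i).
\]
Since $(e^b-1)e^{-b^2/2}\le be^{b-b^2/2}\le b\sqrt e\le b\sqrt{2\pi}$, we have
\[
\frac1{\sqrt{2\pi}}\int_\R e^{-\varphi(r)}dr\le1+\frac{e^{-b^2/2}}{b\sqrt{2\pi}}\le1+\frac1{e^b-1}=1+\frac mn .
\]
Therefore $\ln W(K)\le2bm+ne^{-b}+n\ln(1+m/n)$. Finally, $e^{-b}=m/(m+n)\le\ln(1+m/n)$, so the right side is at most $2\Gamma(n,m)$.
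\end{proof}

\subsection{Halfspaces Through the Center}
In this subsection and the next, fix $K$, write $\bar p=\bar p(K)$, and let $Z$ have density proportional to $e^{-V_K}$. For a non-empty compact convex $A\subseteq K$, put $D_A=V_A(Z)-V_K(Z)\ge0$. Then
\begin{equation}\label{eq:ratio}
W(A)/W(K)=\E[e^{-D_A}].
\end{equation}
We need an analogue of Gr\"unbaum's inequality for $W$. It follows from a classical result on marginals.

\begin{theorem}[Pr\'ekopa \cite{Pre73}]\label{thm:prekopa}
If $\Phi:\R^n\times\R\to[0,\infty)$ is log-concave, then so is $s\mapsto\int\Phi(z,s)\,dz$.
\end{theorem}

\begin{lemma}\label{lem:grunbaum}
For every $u\in\R^n$, the set $A=\{p\in K:\ip pu\le\ip{\bar p}u\}$ has $W(A)\ge W(K)/e$.
\end{lemma}
\begin{proof}
Let $s_0=\min_{p\in K}\ip pu$. For $s\ge s_0$, let $K_s=\{p\in K:\ip pu\le s\}$ and $G(s)=W(K_s)/W(K)$. The function $F$ is jointly convex, and the set of pairs $(p,s)$ with $p\in K_s$ is convex. Hence $V_{K_s}(z)$ is jointly convex in $(z,s)$. By Theorem~\ref{thm:prekopa}, $\ln G$ is concave on $[s_0,\infty)$. It is bounded by Lemma~\ref{lem:range}.

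Let $Y=\ip{p_K(Z)}u$, so that $Y\ge s_0$ and $\E Y=\ip{\bar p}u$. Let $H(s)=\Pr[Y\le s]$. On the event $Y\le s$ we have $p_K(Z)\in K_s$, and so $D_{K_s}=0$. By \eqref{eq:ratio}, $G(s)\ge H(s)$. Every real random variable satisfies $\Pr[H(Y)\le r]\le r$ for $r\in[0,1]$. Together with Jensen's inequality, this yields
\[
\ln G(\E Y)\ge\E\ln G(Y)\ge\E\ln H(Y)\ge\int_0^1\ln r\,dr=-1.\qedhere
\]
\end{proof}

\subsection{Progress in One Round}
Unlike volume, $W$ is not additive over disjoint sets. Lemma~\ref{lem:grunbaum} alone therefore does not show that a cut reduces the potential. We will show that $W$ is almost superadditive on well separated sets. The reason is that $F$ grows at least as fast as the relative entropy $\KL(a\|p)=\sum_ia_i\ln(a_i/p_i)$.

\begin{lemma}\label{lem:growth}
For all $z\in\R^n$ and $a\in K$, we have $F(z,a)-V_K(z)\ge m\KL(a\|p_K(z))$.
\end{lemma}
\begin{proof}
The function $\psi(s)+s^2/2-s\ln s$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Its second derivative is $1$ on $(0,1)$ and $1-1/s$ on $(1,\infty)$, so it is convex. Hence, with $S(p)=\sum_ip_i\ln p_i$, the function $J(p)=F(z,p)-mS(p)$ is convex on $\Delta_n$.

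Let $p=p_K(z)$, and let $p_r=p+r(a-p)\in K$ for $0<r\le1$. Minimality of $p$ and convexity of $J$ give
\[
0\le\frac{F(z,p_r)-F(z,p)}r\le J(a)-J(p)+m\,\frac{S(p_r)-S(p)}r .
\]
As $r\downarrow0$, the last quotient tends to $S(a)-S(p)-\KL(a\|p)$. This includes the case $\KL(a\|p)=\infty$, which the inequality therefore rules out. In the limit we get $0\le F(z,a)-F(z,p)-m\KL(a\|p)$.
\end{proof}

We also use two standard consequences of Jensen's inequality. For $a,p\in\Delta_n$ and $r\in\R^n$,
\begin{equation}\label{eq:standard}
\|\sqrt a-\sqrt p\|_2^2\le\KL(a\|p),
\qquad
\ip ar\le\KL(a\|p)+\ln\ip p{e^r}\le\KL(a\|p)+\ip p{e^r-1}.
\end{equation}
Finally, for real numbers $\alpha,\beta\ge0$ and $f\le\ln16$,
\begin{equation}\label{eq:scalar}
\alpha f\le\beta(e^f-1)+10(\sqrt\alpha-\sqrt\beta)^2 .
\end{equation}
To verify this, let $s=e^{f/2}-1\le3$ and $\gamma=\sqrt\alpha-\sqrt\beta$. Then $f\le2s$, $e^f-1=2s+s^2$ and $\alpha-\beta=\gamma^2+2\gamma\sqrt\beta$. So
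\[
\alpha f-\beta(e^f-1)\le2s(\alpha-\beta)-\beta s^2=(2s+4)\gamma^2-(2\gamma-s\sqrt\beta)^2\le10\gamma^2 .
\]

\begin{restate}{\ref{lem:cut}}
Let $K\subseteq\Delta_n$ be non-empty, compact and convex, and let $g\in\R^n$ satisfy $\ip{\bar p(K)}{e^g}\le1$. Then $K'=\{p\in K:\ip pg\ge125/m\}$ has $W(K')\le\frac34W(K)$.
\end{restate}
\begin{proof}
We may assume $K'\ne\emptyset$. Split $g=f+r$, where $f=\min\{g,\ln16\}$ and $r\ge0$. In every coordinate,
\begin{equation}\label{eq:split}
e^g-1=(e^f-1)+16(e^r-1).
\end{equation}
Let $A=\{p\in K:\ip p{e^f}\le\ip{\bar p}{e^f}\}$. Lemma~\ref{lem:grunbaum} gives $W(A)\ge W(K)/e$. Consider the three random points $p=p_K(Z)$, $p'=p_{K'}(Z)$ and $a=p_A(Z)$. By Lemma~\ref{lem:growth},
\[
\KL(p'\|p)\le D_{K'}/m,\qquad \KL(a\|p)\le D_A/m .
\]
Sum \eqref{eq:scalar} over the coordinates, with $\alpha=p'_i$ and $\beta=a_i$. Using $a\in A$, the triangle inequality through $\sqrt p$, and \eqref{eq:standard}, we get
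\[
\ip{p'}f\le\ip a{e^f-1}+10\|\sqrt{p'}-\sqrt a\|_2^2
\le\ip{\bar p}{e^f-1}+20(D_{K'}+D_A)/m .
\]
Let $\mathcal E$ be the event that $\ip p{e^r-1}\le16\ip{\bar p}{e^r-1}$. Since $\E p=\bar p$ and $r\ge0$, Markov's inequality gives $\Pr[\mathcal E]\ge15/16$. On $\mathcal E$, the second part of \eqref{eq:standard} gives
\[
\ip{p'}r\le16\ip{\bar p}{e^r-1}+D_{K'}/m .
\]
Add the last two displays and use \eqref{eq:split}. On $\mathcal E$,
\[
\frac{125}m\le\ip{p'}g\le\ip{\bar p}{e^g-1}+\frac{21D_{K'}+20D_A}m\le\frac{41\max\{D_{K'},D_A\}}m .
\]
Thus $e^{-D_{K'}}+e^{-D_A}$ is at most $1+e^{-3}$ on $\mathcal E$, and it is always at most $2$. Taking expectations and using \eqref{eq:ratio},
\[
\frac{W(K')}{W(K)}\le1+e^{-3}+\frac1{16}-\frac{W(A)}{W(K)}\le1+e^{-3}+\frac1{16}-\frac1e<\frac34 .\qedhere
\]
\end{proof}

\section{Lower Bound}
We now show that CenterBoost is optimal. Throughout this section,
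\[
0\le\mu<\rho\le1-2/n\qquad\text{and}\qquad\kappa=d(\mu,\rho).
\]
The condition on $\rho$ says that the base learner is allowed an error of at least $1/n$. Following \cite{NWVZ13,GLM19}, we describe an instance by the matrix $U$ with entries $u_{ij}=y_ih_j(x_i)$. The first theorem concerns the number of hypotheses in the output, however they are found.

\begin{theorem}\label{thm:size}
There is a universal constant $C\ge2$ such that whenever $\kappa\ge C/n$, some $\pm1$ matrix $U$ with $n$ rows has the following properties. 1) The uniform combination of the columns has minimal margin at least $\rho$. 2) Every real vector $w$ with $\|w\|_1=1$ and $\|w\|_0\le\ln(n\kappa)/(C\kappa)$ has $\min_i(Uw)_i\le\mu$.
\end{theorem}

By Carath\'eodory's theorem, no bound of this kind can exceed $n+1$. The number of rounds, however, keeps growing as $\kappa\to0$. Let $R(n,\rho,\mu)$ be the least $T$ for which some booster, making at most $T$ calls to any base learner with edge at least $\rho$, outputs a convex combination of the returned hypotheses with minimal margin greater than $\mu$. The base learner may be adaptive and may return $[-1,1]$-valued hypotheses, as in Theorem~\ref{thm:main}.

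\begin{theorem}\label{thm:rounds}
For all sufficiently large $n$ and all $0\le\mu<\rho\le1-2/n$, we have $R(n,\rho,\mu)=\Theta(1+\Gamma(n,1/\kappa))$, with universal constants. The lower bound also holds for randomized boosters.
\end{theorem}

We again work with losses. Let $\eps=(1-\rho)/2$ and $\theta=(1-\mu)/2$, so that $1/n\le\eps<\theta\le1/2$. Both constructions divide the points into $B$ blocks, where
\[
B=\lfloor1/(2\theta)\rfloor,\qquad \xi=1-\eps/\theta,\qquad \lambda=-\ln(1-\xi)-\xi .
\]
Note that $1/4<B\theta\le1/2$ and $\int_\eps^\theta\frac{\theta-s}s\,ds=\theta\lambda$. From \eqref{eq:kl} and the power series of $\lambda$ we obtain
\begin{equation}\label{eq:params}
\theta\lambda\le\kappa\le2\theta\lambda,\qquad
\frac\lambda4\le B\kappa\le\lambda,\qquad
\frac{\xi^2}2\le\lambda\le\frac{\xi^2}{2(1-\xi)} .
\end{equation}
The next lemma supplies one block for Theorem~\ref{thm:size}. It uses the numbers
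\[
\delta=B\eps,\qquad\alpha=\delta(1-\xi/2),\qquad\beta=B\theta(1+\xi/2).
\]
They satisfy $\delta/2\le\alpha<\delta\le1/2$ and $\delta<\beta\le3/4$. Also $\beta-\alpha=B\theta(2\xi-\xi^2/2)\le\min\{\xi,2\xi\beta\}$.

\begin{lemma}\label{lem:block}
There is a universal constant $C_0>0$ with the following property. For every integer $k\ge\xi^{-2}$, there is a $0/1$ matrix with at most $ke^{C_0k\lambda}$ rows in which every row has average at most $\delta$. Moreover, for every set $S$ of at most $k$ columns, the convex hull of the rows contains the vector $z_S$ that equals $\beta$ on $S$ and $\alpha$ elsewhere.
\end{lemma}

For very small $\kappa$ we use an adversarial base learner.

\begin{lemma}\label{lem:adversary}
Suppose $\kappa\le10^{-4}/n$, and let $L=\lfloor\log_3(1/(32\sqrt{n\kappa}))\rfloor\ge1$. There is a base learner with edge at least $\rho$ such that, after any sequence of at most $nL/8$ calls, every convex combination of its answers has minimal margin at most $\mu$.
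\end{lemma}

We first deduce the two theorems and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $C_1=C_0+1$, $C=\max\{e^{2C_1},32C_1\}$ and $k=\lfloor\ln(n\kappa)/(C_1\lambda)\rfloor$. We construct a $0/1$ loss matrix whose rows have average at most $\eps$, which is property 1. We then show that for every set $S$ of at most $\ln(n\kappa)/(C\kappa)$ columns, some $p\in\Delta_n$ gives every column in $S$ error exactly $\theta$. This implies property 2: if $w$ is supported on $S$, then $\min_i(Uw)_i\le\ip p{Uw}=\mu\sum_jw_j\le\mu$.

\emph{Case 1: $k<\xi^{-2}$.} Here $2C_1\le\ln(n\kappa)<C_1\lambda(k+1)<2C_1\lambda/\xi^2$. Thus $\lambda>\xi^2$, which forces $\xi>1/2$ by \eqref{eq:params}. It follows that $\ln(n\kappa)<8C_1\lambda\le8C_1\kappa/\theta$, and so $|S|<1/\theta<n$. Take the $n\times n$ identity as the loss matrix. Its rows have average $1/n\le\eps$. Let $p$ put mass $\theta$ on each point indexed by $S$, and the remaining mass on some other point.

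\emph{Case 2: $k\ge\xi^{-2}$.} Take the block diagonal matrix formed by $B$ copies of the matrix from Lemma~\ref{lem:block}. By \eqref{eq:params}, its number of rows is at most
\[
Bke^{C_0k\lambda}\le k\lambda e^{C_0k\lambda}/\kappa\le e^{C_1k\lambda}/\kappa\le n .
\]
Pad it with zero rows. Every row has average at most $\delta/B=\eps$. Since $\ln(n\kappa)\le2C_1k\lambda$ and $\lambda/\kappa\le4B$, we have $|S|\le Bk/4$.

Suppose $S$ has $s_b$ columns in block $b$. Partition them into $r_b=\lfloor s_b/k\rfloor+1$ sets of size at most $k$, allowing empty sets, and average the corresponding vectors $z$. This gives a distribution on the rows of block $b$ under which each of the $s_b$ columns has error $\theta_b=\alpha+(\beta-\alpha)/r_b$. As $\theta_b\ge\beta/r_b$,
\[
\frac\beta{\theta_b}=1+\frac{(\beta-\alpha)(r_b-1)}{r_b\theta_b}\le1+\frac{\beta-\alpha}{\beta}\cdot\frac{s_b}k\le1+\frac{2\xi s_b}k .
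\]
Summing over the blocks gives $\sum_b1/\theta_b\le B(1+\xi/2)/\beta=1/\theta$. Mix the block distributions with weights proportional to $1/\theta_b$. All columns in $S$ then have the same error $(\sum_b1/\theta_b)^{-1}\ge\theta$. If we instead use $z_\emptyset$ in every block and mix uniformly, all columns have error $\alpha/B<\theta$. A convex combination of these two distributions is the required $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
CenterBoost with accuracy $\kappa/2$ has minimal margin greater than $\mu$, and it makes $O(1+\Gamma(n,1/\kappa))$ calls by Appendix~\ref{app:rewrite}. For the lower bound, one call is always needed, and we distinguish three ranges.

If $\kappa\ge C/n$, use the matrix of Theorem~\ref{thm:size} and let the base learner return a column of largest edge. That edge is at least $\rho$ by property 1. Property 2 gives the bound $\ln(n\kappa)/(C\kappa)=\Omega(\Gamma(n,1/\kappa))$.

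If $10^{-4}/n<\kappa<C/n$, then $\Gamma(n,1/\kappa)=O(n)$. Enlarge $[\mu,\rho]$ to an interval $[\mu',\rho']\subseteq[0,1-2/n]$ with $d(\mu',\rho')=C/n$. For large $n$ this is possible by continuity. Theorem~\ref{thm:size} for $\mu'$ and $\rho'$ gives the bound $\Omega(n)$.

If $\kappa\le10^{-4}/n$, Lemma~\ref{lem:adversary} gives the bound $nL/8=\Omega(n\ln(1+1/(n\kappa)))=\Omega(\Gamma(n,1/\kappa))$.

In each range, one base learner defeats every sequence of queries, so randomization does not help.
\end{proof}

\subsection{Preliminaries}
The proof of Lemma~\ref{lem:block} uses the $\epsilon$-net theorem for halfspaces in $\R^N$, which have VC dimension $N+1$.

\begin{theorem}[\cite{HW87,KPW92}]\label{thm:net}
For every probability distribution on a finite set $\mathcal R\subset\R^N$ and every $0<\eta\le1/2$, some subset of $\mathcal R$ of size $O((N/\eta)\ln(1/\eta))$ meets every closed halfspace of probability at least $\eta$.
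\end{theorem}

We also use the fourth moment method. If a bounded random variable $Y$ has mean zero and positive variance, then
\begin{equation}\label{eq:fourth}
\Pr[Y\ge0]\ge\frac{(\E|Y|)^2}{4\,\E Y^2}\ge\frac{(\E Y^2)^2}{4\,\E Y^4}.
\end{equation}
The first step is Cauchy--Schwarz applied to $\E|Y|/2=\E[Y\mathbf 1_{Y\ge0}]$. The second is H\"older's inequality $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$.

\subsection{The Net Argument}
A point lies in the convex hull of a net if every halfspace through the point has large probability. Nasz\'odi \cite{Nas19} used this observation to approximate convex bodies. We apply it to biased random rows.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $N=\lceil1024k/\delta^2\rceil$ and $\mathcal R=\{x\in\{0,1\}^N:\sum_jx_j\le\delta N\}$. Let $P$ be the product distribution on $\{0,1\}^N$ with all means equal to $\alpha$. Fix $S$ with $|S|\le k$ and $w\neq0$, and let $H=\{x:\ip w{x-z_S}\ge0\}$. To bound $P(H\cap\mathcal R)$ from below, we first work under the product distribution $Q$ with mean vector $z_S$.

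Under $Q$, coordinate $j$ has variance $\sigma_j^2\ge\alpha/4\ge\delta/8$. Its fourth central moment is at most $\sigma_j^2\le(8/\delta)\sigma_j^4$. By independence, $Y=\ip w{x-z_S}$ satisfies $\E Y^4\le(8/\delta)(\E Y^2)^2$. So \eqref{eq:fourth} gives $Q(H)\ge\delta/32$.

Under $Q$, the sum $\sum_jx_j$ has mean at most $\alpha N+\xi k\le\delta N-\xi\delta N/4$, and hence variance at most $\delta N$. By Chebyshev's inequality and $k\xi^2\ge1$, we get $1-Q(\mathcal R)\le16/(\xi^2\delta N)\le\delta/64$. Therefore $Q(H\cap\mathcal R)\ge\delta/64$.

Now change the measure. By Cauchy--Schwarz,
\[
Q(H\cap\mathcal R)^2\le P(H\cap\mathcal R)\sum_x\frac{Q(x)^2}{P(x)}
=P(H\cap\mathcal R)\Big(1+\frac{(\beta-\alpha)^2}{\alpha(1-\alpha)}\Big)^{|S|}
\le P(H\cap\mathcal R)\Big(1+\frac{4\xi^2}\delta\Big)^k .
\]
We have $\xi^2\le2\lambda$ and $1/\delta\le4/(1-\xi)\le4e^{\lambda+1}$. So $1+4\xi^2/\delta\le e^\lambda(1+32e\lambda)\le e^{88\lambda}$, and
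\[
P(H\mid\mathcal R)\ge P(H\cap\mathcal R)\ge\eta:=(\delta/64)^2e^{-88k\lambda}.
\]
Apply Theorem~\ref{thm:net} to $P(\cdot\mid\mathcal R)$, and take the points of the net as the rows. They lie in $\mathcal R$, so their averages are at most $\delta$. If some $z_S$ were outside their convex hull, strict separation would give a halfspace $H$ as above that misses the net, a contradiction.

Finally, $k\ge1$ and $k\lambda\ge k\xi^2/2\ge1/2$. Hence each of $1/\delta$, $N/k$ and $1/\eta$ is $e^{O(k\lambda)}$, and the net has at most $ke^{C_0k\lambda}$ points for a universal $C_0$.
\end{proof}

\subsection{The Adversarial Base Learner}
The base learner makes the booster carry out $\Omega(n)$ separate binary searches. This is the resisting oracle technique of Nemirovsky and Yudin \cite{NY83}, which we arrange in blocks to obtain the right dependence on $\rho$.

\begin{proof}[Proof of Lemma~\ref{lem:adversary}]
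Since $2B\le1/\theta<n$, there is a largest power of two $k\ge1$ with $2Bk\le n$. It satisfies $Bk>n/4$. By \eqref{eq:params}, $\xi^2k\le n\lambda/B\le4n\kappa$, and so
\begin{equation}\label{eq:xi}
\xi\sqrt k\le3^{-L}/16 .
\end{equation}
Choose $B$ disjoint blocks of $2k$ points, with indicator vectors $\chi_b$. Let $H$ be a $k\times k$ Hadamard matrix with rows $H_j$. Let $a_{bj}\in\R^n$ equal $(H_j,-H_j)$ on block $b$ and zero elsewhere. For every $z\in[-1,1]^{B\times k}$ there is a $p_z\in\Delta_n$ with
\[
\ip{p_z}{\chi_b}=\frac1B,\qquad\ip{p_z}{a_{bj}}=\frac{z_{bj}}{B\sqrt k}\qquad\text{for all }b,j.
\]
Indeed, $x=H^\top z_b/k^{3/2}$ satisfies $Hx=z_b/\sqrt k$ and $\|x\|_1\le\sqrt k\|x\|_2\le1$. Put the positive and negative parts of $x$ on the two halves of block $b$, add a constant on the block to make its mass $1$, and divide by $B$.

The base learner stores numbers $z_{bj}$ and counters $t_{bj}$, all initially zero. During the first $\lfloor nL/8\rfloor$ calls, it answers a query $q$ by the following rules. After that it returns the constant loss vector $\eps$.
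\begin{enumerate}
\item If some block has $\ip q{\chi_b}\le(1-\xi)/B$, it returns the loss vector $B\theta\chi_b$.
\item Otherwise, more than $B/2$ blocks have $\ip q{\chi_b}\le(1+\xi)/B$, since the total mass is at most $1$. These blocks hold more than $n/8$ counters, and all counters together sum to at most $nL/8$. So one of these counters has $t_{bj}<L$. Let $a=a_{bj}-z_{bj}\chi_b/\sqrt k$, and pick $\sigma\in\{-1,1\}$ with $\sigma\ip qa\le0$. The learner returns the loss vector
\[
\ell=\frac{B\eps}{1+\xi}\Big(\chi_b+\frac{\sigma a}2\Big).
\]
It then increments $t_{bj}$ and adds $\sigma3^{-t_{bj}}$ to $z_{bj}$.
\end{enumerate}
We always have $|z_{bj}|\le1/2$, and $B\eps\le B\theta\le1/2$. So every answer lies in $[0,1]^n$. By construction, every answer has error at most $\eps$ under its query.

Let $z^*$ be the final value of $z$. Answers of the first kind have error $\theta$ under $p_{z^*}$. Consider an answer of the second kind, built from the value $z_{bj}$, that raised its counter to $t\le L$. Then $\sigma(z^*_{bj}-z_{bj})\ge3^{-t}-\sum_{s>t}3^{-s}\ge3^{-L}/2$. By \eqref{eq:xi}, which also gives $\xi\le1/2$,
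\[
\ip{p_{z^*}}\ell\ge\frac\eps{1+\xi}\Big(1+\frac{3^{-L}}{4\sqrt k}\Big)\ge\theta\,\frac{(1-\xi)(1+4\xi)}{1+\xi}\ge\theta .
\]
Every convex combination of the answers thus has error at least $\theta$ under $p_{z^*}$. In particular, it has loss at least $\theta$ on some point.
\end{proof}

\section{Conclusion}
The trade-off between gap and number of hypotheses found in \cite{GLM19} can be attained without training any surplus hypotheses, and it improves as the edge approaches $1$. For $0\le\mu<\rho\le1-2/n$, the optimal number of rounds is $\Theta(1+\Gamma(n,1/d(\mu,\rho)))$.

Our results concern the number of calls to the base learner. The constants are large, a round of CenterBoost costs far more arithmetic than a round of AdaBoost, and we have not tested the algorithm on data. It remains open whether the same number of rounds can be achieved with nearly linear work per round.

\appendix
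\section{Rewriting Bounds}\label{app:rewrite}
\paragraph{The function $\Gamma$.}
From $\ln(1+s)\le s$ we get
\begin{equation}\label{eq:Gamma}
\Gamma(n,m)\le m\big(1+\ln(1+n/m)\big),\qquad\Gamma(n,m)\le n\big(1+\ln(1+m/n)\big).
\end{equation}
So $\Gamma(n,m)=\Theta(m\ln(1+n/m))$ for $m\le n$, and $\Gamma(n,m)=\Theta(n\ln(1+m/n))$ for $m\ge n$. The derivative of $\Gamma$ in $m$ is $\ln(1+n/m)$, and $\Gamma\to0$ as $m\to0$. Thus $\Gamma$ is increasing and concave in $m$, and $\Gamma(n,cm)\le c\,\Gamma(n,m)$ for $c\ge1$.

\paragraph{From a budget to an accuracy.}
It suffices to show $\Gamma(n,m)\le T/8$ for $m=250/\kappa$. The number of calls is then an integer smaller than $T+1$.

First let $L=\ln(2+n/T)\ge\ln2$ and $\kappa=16000L/T$, so that $m=T/(64L)$. Then $1+n/m\le64L(2+n/T)$. Using $1+\ln L\le L$ and $\ln64\le6L$ in \eqref{eq:Gamma}, we get
\[
\Gamma(n,m)\le m(1+\ln64+\ln L+L)\le8Lm=T/8 .
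\]
Next let $s=T/(8n)\ge2$ and $\kappa=1250e^{-s}/n$, so that $m=ne^s/5$. Then $1+m/n\le(e^{-2}+1/5)e^s\le e^{s-1}$, and \eqref{eq:Gamma} gives $\Gamma(n,m)\le ns=T/8$.

\paragraph{From relative entropy to the gap.}
Suppose $\kl(\theta,\eps)\le\kappa$ and $\gamma=\theta-\eps>0$. On $[\eps,\theta]$ we have $s(1-s)\le\eps(1-\eps)+\gamma$. So \eqref{eq:kl} gives $\gamma^2\le2\kappa(\eps(1-\eps)+\gamma)$, and hence $\gamma\le\sqrt{2\kappa\eps(1-\eps)}+2\kappa$. Since $\rho-\mu=2\gamma$ and $4\eps(1-\eps)=1-\rho^2$, this is the bound in Theorem~\ref{thm:main}.

\section{Computing the Center}\label{app:time}
We count arithmetic operations on real numbers and allow Gaussian samples. Let $\eta=1-e^{-\kappa/2}$. It suffices to find $\hat p\in\Delta_n$ with $\|\hat p-\bar p(K)\|_\infty\le\eta/n$. Indeed, $q=(1-\eta)\hat p+\eta/n$ then lies in $\Delta_n$, has positive entries, and satisfies $q\ge(1-\eta)\bar p(K)$. We use the following guarantee for Langevin sampling.

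\begin{theorem}[{\cite[Corollary 7]{DMM19}}]\label{thm:langevin}
Let $V:\R^n\to\R$ be convex with $1$-Lipschitz gradient, and let $Z$ have density proportional to $e^{-V}$. Let $0<\zeta\le1$, $h=\zeta/(2n)$, and let $M\ge\E\|Z\|_2^2/(h\zeta)$ be an integer. Set $z_0=0$ and $z_{j+1}=z_j-h\nabla V(z_j)+\sqrt{2h}\,\omega_j$, with independent standard Gaussian vectors $\omega_j$. For $J$ uniform in $\{1,\dots,M\}$, the law of $z_J$ has relative entropy at most $\zeta$ with respect to the law of $Z$.
\end{theorem}

The function $V_K$ is the Moreau envelope of the convex function $s\mapsto\sum_i\psi(s_i)$ restricted to $mK$, and $mp_K$ is the associated proximal map. Hence $V_K$ is convex, and both $mp_K(z)$ and $\nabla V_K(z)=z-mp_K(z)$ are $1$-Lipschitz. Integration by parts gives $\E\ip Z{\nabla V_K(Z)}=n$. Therefore $\E\|Z\|_2^2\le n+m\,\E\|Z\|_2$, which implies $\E\|Z\|_2^2\le2n+m^2$.

Apply Theorem~\ref{thm:langevin} with $\zeta=(\eta/(4n))^2$. Then $M$ is polynomial in $n$ and $1/\kappa$. By Pinsker's inequality, every coordinate of $\E[p_K(z_J)]$ is within $\eta/(4n)$ of the same coordinate of $\bar p(K)$. Let $T$ be the bound on the number of rounds, and let $\hat p$ be the average of $p_K(z_J)$ over $O(n^2\eta^{-2}\ln(2nT/\delta))$ independent runs. By Hoeffding's inequality, the sampling error is at most $\eta/(4n)$ in every coordinate, except with probability $\delta/T$. A union bound over the rounds gives total failure probability at most $\delta$.

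Each evaluation of $p_K$ minimizes an explicit, separable, strongly convex function over a polytope with at most $n+T$ inequalities. Approximate solutions suffice. The map $z\mapsto z-h\nabla V_K(z)$ is non-expansive, so a Euclidean error of at most $\tau$ in each evaluation moves $z_J$ by at most $Mm\tau$. It thus changes the computed value of $p_K(z_J)$ by at most $(M+1)\tau$. Taking $\tau=\eta/(4n(M+1))$ keeps the total error below $\eta/n$, and standard convex programming achieves this accuracy in polynomial time.

\end{document}
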